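# Why Does the Mixup Loss Bound the Adversarial Loss?

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Deng, Kawaguchi, Ghorbani and Zou proved that, to second order, the Mixup loss of a linear model or ReLU network dominates an adversarial loss. We derive their theorem, with the same constants, from one application of Jensen's inequality. On average Mixup shrinks each input toward the origin, and for a correctly classified input this costs exactly as much as an optimal attack of the stated size. For logistic regression the argument also applies to the exact losses, with no Taylor approximation. A further short calculation replaces the smallest per-example attack radius by one fifth of the average radius.

## 1 Introduction

Mixup (Zhang et al., 2018) trains a model on random convex combinations of labelled examples. Zhang et al. (2021), cited below as [Z], gave a theoretical account of the robustness that this produces.

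*Adversarial robustness.* Their main robustness result is Theorem 3.3 of [Z], which contains their Theorem 3.1 as the linear case. It compares the quadratic approximations of the Mixup loss and the adversarial loss. The proof expands the Mixup loss into regularizers and bounds the first-order and second-order regularizers separately.

*Convexity.* These separate estimates are unnecessary. Mixup adds to the input $x_i$ a random vector $\Delta_i$ with mean $-tx_i$, where $t$ depends only on the mixing distribution. The Taylor polynomial $Q_i$ of the loss at $x_i$ is convex, even when the loss of the network is not. Hence

$$
\underbrace{\mathbb E\,Q_i(\Delta_i)}_{\text{Mixup}}\ \ge\ \underbrace{Q_i(-tx_i)}_{\text{shrinkage}}\ =\ \underbrace{\max_{\|\delta\|\le tR_i\|x_i\|}Q_i(\delta)}_{\text{attack}},
$$

where $R_i$ is the absolute cosine between $x_i$ and the input gradient. Averaging over $i$ gives the theorem.

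**Our contributions.** We prove the theorem of [Z] by this argument (Theorem 1). For logistic regression we then remove the Taylor approximation (Theorem 2) and, separately, the dependence on the worst training point (Theorem 3). No result of [Z] is used in the proofs. The generalization bounds of [Z] are a separate matter, which we do not treat.

**Outline of the paper.** Section 2 fixes notation, Section 3 states the results, and Section 4 concludes. Appendix A contains all proofs. Appendix B gives examples showing what cannot be improved.

### 1.1 Related work

The theorem has been adapted to interpolated adversarial training (Lamb et al., 2022), noisy feature mixup (Lim et al., 2022) and general mixed-sample augmentation (Park et al., 2022). These analyses also go through a Taylor expansion into regularizers. We know of no earlier proof simpler than that of [Z].

Our ingredients are known. The rewriting of Mixup with unmixed labels goes back to Huszár (2017) and Archambault et al. (2019), and Lemma 1 is the version in the latter paper. Carratino et al. (2022) describe Mixup as shrinkage of inputs and labels toward their means, followed by centered noise. Comparing an augmented loss with the loss at the averaged features is a standard device (Wager et al., 2013; Dao et al., 2019; Lyle et al., 2020), and Shimada et al. (2019) apply Jensen's inequality to averaged Mixup predictions. The closed form of the worst-case logistic loss appears, for $\ell_\infty$ attacks, in Goodfellow et al. (2015). What we add is the observation that the lower bound given by Jensen's inequality is already the adversarial loss.

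## 2 Preliminaries

**Notations.** The training set $S$ consists of $z_i=(x_i,y_i)\in\mathbb R^d\times\{0,1\}$ for $i=1,\dots,n$. All norms are Euclidean. The loss of a model $f_\theta$ is

$$
l(\theta,(x,y))=h(f_\theta(x))-yf_\theta(x),\qquad h(u)=\log(1+e^u).
$$

Put $g=h'$, so that $0<g<1$ and $h''=g(1-g)>0$. Derivatives of $f_\theta$ are taken in $x$, and $f_\theta$ is twice differentiable at each $x_i$. We abbreviate

$$
l_i=l(\theta,z_i),\qquad f_i=f_\theta(x_i),\qquad v_i=\nabla f_\theta(x_i),\qquad R_i=|\cos(v_i,x_i)|,
$$

with $R_i=0$ if either vector vanishes. The standard loss is $L_n^{\rm std}=\frac1n\sum_i l_i$. As in [Z], we work in the set

$$
\Theta=\{\theta:\ (2y_i-1)f_\theta(x_i)\ge0\text{ for all }i\},
$$

which contains every parameter with zero training error. We call $S$ *centered* if $\sum_i x_i=0$.

**Mixup.** Let $p$ be the density of $\mathrm{Beta}(\alpha,\beta)$, where $\alpha,\beta>0$. The Mixup loss is

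$$
L_n^{\rm mix}(\theta,S)=\frac1{n^2}\sum_{i,j}\int_0^1 l\big(\theta,\lambda z_i+(1-\lambda)z_j\big)\,p(\lambda)\,d\lambda .
$$

The radii in [Z] are expressed through the distribution

$$
\tilde{\mathcal D}_\lambda=\tfrac{\alpha}{\alpha+\beta}\mathrm{Beta}(\alpha+1,\beta)+\tfrac{\beta}{\alpha+\beta}\mathrm{Beta}(\beta+1,\alpha),
$$

whose density is $w(\lambda)=\lambda p(\lambda)+\lambda p(1-\lambda)$. We write $t=\mathbb E_{\lambda\sim\tilde{\mathcal D}_\lambda}[1-\lambda]\in(0,1)$.

## 3 Main Results

We first describe the two quantities to be compared. Lemmas 1 and 2 explain why they approximate the Mixup and adversarial losses. The proof of Theorem 1 needs only their definitions.

### 3.1 The perturbation effect of Mixup

Draw $\lambda\sim\tilde{\mathcal D}_\lambda$ and an independent uniform index $J\in\{1,\dots,n\}$, and set

$$
\Delta_i=(1-\lambda)(x_J-x_i).
$$

**Lemma 1** (Archambault et al., 2019). *We have $L_n^{\rm mix}(\theta,S)=\frac1n\sum_i\mathbb E\,l(\theta,(x_i+\Delta_i,y_i))$.*

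By the chain rule, the second-order Taylor polynomial of $\delta\mapsto l(\theta,(x_i+\delta,y_i))$ at $0$ is

$$
Q_i(\delta)=l_i+(g(f_i)-y_i)\,v_i^\top\delta+\tfrac12h''(f_i)(v_i^\top\delta)^2+\tfrac12(g(f_i)-y_i)\,\delta^\top\nabla^2f_\theta(x_i)\,\delta. \tag{1}
$$

The approximate Mixup loss is

$$
\tilde L_n^{\rm mix}(\theta,S)=\frac1n\sum_{i=1}^n\mathbb E\,Q_i(\Delta_i). \tag{2}
$$

This is the quantity in Eq. (3) of [Z]: the four terms of (1) average to their $L_n^{\rm std}$, $\mathcal R_1$, $\mathcal R_2$ and $\mathcal R_3$, in that order.

### 3.2 Mixup and adversarial robustness

The approximate adversarial loss at radius $\eta\ge0$ is

$$
\tilde l_{\rm adv}(\eta,z_i)=l_i+|g(f_i)-y_i|\,\eta\|v_i\|+\tfrac12h''(f_i)\,(\eta\|v_i\|)^2. \tag{3}
$$

It is nondecreasing in $\eta$.

**Lemma 2** (cf. [Z, Lemma 3.2]). *If $\nabla^2f_\theta(x_i)=0$, then $\tilde l_{\rm adv}(\eta,z_i)=\max_{\|\delta\|\le\eta}Q_i(\delta)$.*

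**Linear models and networks with ReLU or max-pooling.** Both are covered by the hypothesis

$$
f_i=v_i^\top x_i\quad\text{and}\quad\nabla^2f_\theta(x_i)=0\qquad\text{for all }i. \tag{4}
$$

Indeed, such a network without biases is linear on each of finitely many polyhedral cones covering $\mathbb R^d$. So (4) holds whenever each $x_i$ is interior to one of them.

**Theorem 1** ([Z, Theorems 3.1 and 3.3]). *Let $S$ be centered, with $\|x_i\|\ge c_x\sqrt d$ for all $i$ and some $c_x>0$. Let $\theta\in\Theta$ satisfy (4). Put $\varepsilon_i=R_ic_xt$ and $\varepsilon_{\rm mix}=\min_i\varepsilon_i$. Then*

$$
\tilde L_n^{\rm mix}(\theta,S)\ \ge\ \frac1n\sum_{i=1}^n\tilde l_{\rm adv}(\varepsilon_i\sqrt d,z_i)\ \ge\ \frac1n\sum_{i=1}^n\tilde l_{\rm adv}(\varepsilon_{\rm mix}\sqrt d,z_i).
$$

**Remark 1.** Two details differ from the printed text of [Z].

- Centering is omitted from the statements in [Z], but both proofs there assume it, in the form $\mathbb E_{r_x}[r_x]=0$. Lim et al. (2022) and Park et al. (2022) state it explicitly. The theorem is false without it (Appendix B.1).
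- The display defining $\tilde l_{\rm adv}$ just before Theorem 3.3 of [Z] has a stray factor $d$ in its last term. Formula (3) agrees with Eqs. (5) and (6) of [Z] and with the proofs there.

**Comparison with related work.** The proof in [Z] is elementary but has more stages. It obtains the regularizers through an auxiliary Bernoulli variable, Beta conjugacy and differentiation in the mixing weight. To bound $\mathcal R_2$, it compares two moments of $1-\lambda$, expands a second-moment matrix and discards a positive semidefinite part. It then bounds $\mathcal R_1$ by a sign argument and recombines the two estimates.

We keep the sign observation. Everything else in the comparison becomes the evaluation of a convex function at the single point $\mathbb E\Delta_i$. No second moment is computed, and nothing about Mixup is used except this mean. The argument also explains the radius: $tR_i\|x_i\|$ is the length of the component of the shrinkage $-tx_i$ along the gradient.

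### 3.3 Mixup and logistic regression

For a linear model the loss itself is convex in the input, so the same proof applies without Taylor approximation.

**Theorem 2.** *In the setting of Theorem 1, let $f_\theta(x)=\theta^\top x$. Then*

$$
L_n^{\rm mix}(\theta,S)\ \ge\ \frac1n\sum_{i=1}^n\ \max_{\|\delta\|\le\varepsilon_i\sqrt d}\ l(\theta,(x_i+\delta,y_i)).
$$

*A common radius.* One point near the decision boundary makes $\varepsilon_{\rm mix}$ small. The variance discarded by Jensen's inequality compensates for such points.

**Theorem 3.** *In the setting of Theorem 1, let $f_\theta(x)=\theta^\top x$ and $\bar\varepsilon=\frac1n\sum_i\varepsilon_i$. Then*

$$
\tilde L_n^{\rm mix}(\theta,S)\ \ge\ \frac1n\sum_{i=1}^n\tilde l_{\rm adv}\big(\bar\varepsilon\sqrt d/5,\ z_i\big).
$$

**Remark 2.** This is a deterministic counterpart of Theorem 3.2 of [Z]. The proof of that theorem works on the event that a fraction at least $p_\tau/2$ of the points have $R_i\ge\tau$, and its constants depend on upper bounds for $\|\theta\|$ and $\|x_i\|$. For every centered sample with this property, Theorem 3 gives the radius $(p_\tau\tau/10)\,c_xt\sqrt d$ without such upper bounds.

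## 4 Conclusion and Future Work

The Mixup loss bounds the adversarial loss because the mean Mixup perturbation already acts as an attack, and by convexity the fluctuations around it can only increase the loss. For ReLU networks this is a statement about Taylor polynomials, and it fails for the exact losses (Appendix B.3). It remains to find natural conditions on trained networks under which the exact inequality holds.

# Appendix

## A Technical Proofs

### A.1 Proofs of Lemmas 1 and 2

For Lemma 1, let $F(\lambda)=n^{-2}\sum_{i,j}l(\theta,(\lambda x_i+(1-\lambda)x_j,\,y_i))$. The loss is affine in the label, so the loss of a mixed example splits into a $y_i$ part and a $y_j$ part. Exchanging $i$ with $j$ in the second part, and then $\lambda$ with $1-\lambda$, gives

$$
L_n^{\rm mix}=\int_0^1\big[\lambda F(\lambda)+(1-\lambda)F(1-\lambda)\big]p(\lambda)\,d\lambda=\int_0^1F(\lambda)w(\lambda)\,d\lambda .\qquad\square
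$$

For Lemma 2, the last term of (1) vanishes, and $v_i^\top\delta$ ranges over $[-\eta\|v_i\|,\eta\|v_i\|]$. The endpoint with the sign of $g(f_i)-y_i$ maximizes both remaining nonconstant terms. $\square$

### A.2 Proof of Theorem 1

By (4) the last term of (1) vanishes, so $Q_i$ is convex. Centering gives $\mathbb E\Delta_i=-tx_i$. Jensen's inequality and $v_i^\top x_i=f_i$ therefore give

$$
\mathbb E\,Q_i(\Delta_i)\ \ge\ Q_i(-tx_i)=l_i+(y_i-g(f_i))\,tf_i+\tfrac12h''(f_i)(tf_i)^2 .
$$

The middle term is nonnegative, because $y_i-g(f_i)$ has the sign of $2y_i-1$ and $\theta\in\Theta$. Since $|f_i|=R_i\|x_i\|\|v_i\|$, the right side is exactly (3) with $\eta=tR_i\|x_i\|$. This radius is at least $\varepsilon_i\sqrt d\ge\varepsilon_{\rm mix}\sqrt d$, and (3) is nondecreasing in $\eta$. Averaging over $i$ finishes the proof. $\square$

### A.3 Proof of Theorem 2

Let $\phi(u)=\log(1+e^{-u})$, which is convex and decreasing. Then $l(\theta,(x,y_i))=\phi((2y_i-1)\theta^\top x)$, and $(2y_i-1)f_i=|f_i|=R_i\|x_i\|\|\theta\|$. By Jensen's inequality,

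$$
\mathbb E\,l(\theta,(x_i+\Delta_i,y_i))\ \ge\ \phi\big(|f_i|-t|f_i|\big)=\max_{\|\delta\|\le tR_i\|x_i\|}l(\theta,(x_i+\delta,y_i)).
$$

The equality holds because $\theta^\top\delta$ ranges over $[-t|f_i|,t|f_i|]$ on this ball. Now use $tR_i\|x_i\|\ge\varepsilon_i\sqrt d$, average over $i$, and apply Lemma 1. $\square$

### A.4 Proof of Theorem 3

Write $\langle\cdot\rangle$ for the average over $i$. Set $m_i=|f_i|$, $a_i=|g(f_i)-y_i|$ and $b_i=h''(f_i)$. Since $\theta\in\Theta$, we have $a_i=g(-m_i)\le\frac12$ and $b_i=a_i(1-a_i)\ge a_i/2$.

The function $(1-\lambda)w(\lambda)$ is symmetric about $\frac12$ and has integral $t$, so $\mathbb E(1-\lambda)^2=t/2$. Centering then gives $\mathbb E(\theta^\top\Delta_i)^2=\frac t2(\langle m^2\rangle+m_i^2)$. By (1) and (2),

$$
\tilde L_n^{\rm mix}-L_n^{\rm std}\ \ge\ t\langle am\rangle+\tfrac t4\langle b\rangle\langle m^2\rangle . \tag{5}
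$$

As $g'\le\frac14$, we have $a_i\ge\frac12-\frac{m_i}4$, and hence $m_i\le2a_im_i+\frac12m_i^2$. Average this inequality, multiply by $\langle a\rangle$, and use $\langle a\rangle\le\min\{\frac12,2\langle b\rangle\}$ to obtain

$$
\langle a\rangle\langle m\rangle\le\langle am\rangle+\langle b\rangle\langle m^2\rangle .
$$

For $\eta=\bar\varepsilon\sqrt d/5$ we have $\eta\|\theta\|\le t\langle m\rangle/5$. Using also $\langle m\rangle^2\le\langle m^2\rangle$,

$$
\frac1n\sum_i\tilde l_{\rm adv}(\eta,z_i)-L_n^{\rm std}
\le\tfrac t5\langle a\rangle\langle m\rangle+\tfrac{t^2}{50}\langle b\rangle\langle m\rangle^2
\le\tfrac t5\langle am\rangle+\big(\tfrac t5+\tfrac{t^2}{50}\big)\langle b\rangle\langle m^2\rangle .
$$

Since $t\le1$ and $\frac15+\frac1{50}<\frac14$, this is at most the right side of (5). $\square$

## B Discussion of the Hypotheses

The following examples work for all $\alpha,\beta>0$.

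**B.1 Centering cannot be dropped.** Take $d=1$, inputs $1,1,-1$, labels $1,1,0$, and $f_\theta(x)=\theta x$ with $\theta>0$. Every other hypothesis of Theorem 1 holds with $c_x=1$, and $\varepsilon_i=t$. As $\theta\to0$,

$$
\tilde L_n^{\rm mix}-L_n^{\rm std}=\tfrac49t\theta+O(\theta^2),\qquad \frac1n\sum_i\tilde l_{\rm adv}(t,z_i)-L_n^{\rm std}=\tfrac12t\theta+O(\theta^2).
$$

The conclusion therefore fails for small $\theta$.

**B.2 The constant $t$ is optimal.** With the same model, take inputs $1,-1$ and labels $1,0$, so that again $\varepsilon_i=t$. The approximate Mixup loss exceeds $L_n^{\rm std}$ by $\frac12t\theta+O(\theta^2)$. The approximate adversarial loss at radius $\eta$ exceeds it by $\frac12\eta\theta+O(\theta^2)$. So no $\eta>t$ works for all $\theta\in\Theta$.

**B.3 Theorem 2 does not extend to ReLU networks.** Take inputs $(1,0),(-1,0)$ with labels $1,0$. For $M>0$ consider the bias-free ReLU network

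$$
f(u_1,u_2)=u_1-M\max\{0,\ u_2-\tfrac t2|u_1|\}.
$$

It equals $u_1$ near both inputs and on the segment joining them. Thus Theorem 1 applies with $c_x=1/\sqrt2$ and $\varepsilon_i\sqrt d=t$, and the exact Mixup loss does not depend on $M$. However, $f(1,t)=1-Mt/2$, so the exact adversarial loss at radius $t$ tends to infinity with $M$.
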